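\documentclass[reqno]{amsart}

\usepackage{amsmath, amsthm, amssymb, geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\semi}{\mu_{\operatorname{sc},2\sqrt{t}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}

\title[Triangular free multiplicative Brownian motion]{Triangular free multiplicative Brownian motion and the free additive convolution of the semicircle with an arbitrary distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
After taking logarithms, the spectral distribution of the free positive multiplicative Brownian motion is the free additive convolution of a semicircle and a uniform distribution. This is a theorem of Auer and Voit. We embed it in a family of identities in which the uniform distribution is replaced by an arbitrary one. Let $db_t=b_t(dZ_t+\frac12a\,dt)$, $b_0=1$, where $Z$ is a circular Brownian motion with a bounded variance profile $\sigma$ on $[0,1]^2$ and $a\in L^\infty[0,1]$ is real. We prove that $\log(b_tb_t^*)$ is distributed as the free additive convolution of the semicircle distribution of variance $t$ and the distribution of $ta$, for all $a$ and $t$, if and only if $\sigma$ is triangular. A linear drift gives the theorem of Auer and Voit, and unbounded distributions are reached by a limit in measure. We also obtain a unitary counterpart. For $t\leq4$, the argument of the free unitary Brownian motion and a free L\'evy area have the semicircle distribution as their free additive convolution. For $t>4$, this L\'evy area is not a free summand of that semicircle distribution.
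\end{abstract}

\maketitle

\section{Introduction}

Let $(c_t)_{t\geq0}$ be a circular Brownian motion on a filtered $W^*$-probability space $(\cA,(\cA_t)_{t\geq0},\tau)$ with faithful normal trace. The solution of $dg_t=g_t\,dc_t$, $g_0=1$, is the {\it free multiplicative Brownian motion}, and $g_{t/2}g_{t/2}^*$ is the {\it free positive multiplicative Brownian motion}. Its spectral distribution $\nu_t$, the free $\log$-normal distribution, was determined by Biane \cite{Biane1997a,Biane1997}. For recent appearances of $\nu_t$ in matrix products and in the non-compact Jacobi process, see \cite{Li2026,ADG2026}.

We write $\mu_{\operatorname{sc},R}$ for the semicircle distribution of radius $R$, and $\exp(\mu)$ and $D_\gamma(\mu)$ for the images of $\mu$ under $x\mapsto e^x$ and $x\mapsto\gamma x$. Our starting point is the following link between $\nu_t$ and free additive convolution.

\begin{theorem}[\cite{AuerVoit,Auer}]\label{thm_AV}
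For all $t>0$ we have $\nu_t=\exp(\semi\boxplus\operatorname{Unif}_{[-t/2,t/2]})$.
\end{theorem}

Auer and Voit \cite{AuerVoit} derived this from an identity between two eigenvalue processes of $N\times N$ matrices, which rests on explicit formulas for spherical functions. Auer \cite{Auer} gave a second proof, in which the moments of the convolution are expressed by Stirling numbers.

In this paper we show that every distribution can take the place of the uniform one, and we determine the noises for which this happens. Assume that $\cA_0$ contains $\cD:=L^\infty[0,1]$ as a unital von Neumann subalgebra on which $\tau$ is the Lebesgue integral. A {\it variance profile} is a non-negative function $\sigma\in L^\infty([0,1]^2)=\cD\,\bar\otimes\,\cD^{\mathrm{op}}$. With the usual notation $(\xi\otimes\xi')\sharp dc_t=\xi\,dc_t\,\xi'$, put $dZ_t:=\sqrt{\sigma}\,\sharp\,dc_t$. One may think of $Z_t$ as a large Gaussian matrix whose entry at position $(s,r)$ has variance proportional to $\sigma(s,r)$. For a real function $a\in\cD$, the {\it drift}, we consider
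\begin{equation}\label{eq_sde}
db_t=b_t\left(dZ_t+\tfrac12a\,dt\right),\qquad b_0=1\,.
\end{equation}
This equation has a unique solution in $\cA$, see Lemma \ref{lem_existence}. Let $\nu_t^{\sigma,a}$ be the distribution of $b_tb_t^*$ and $\mu_a$ the distribution of $a$. For $\sigma\equiv1/2$ and $a=0$, the operator $b_t$ is distributed as $g_{t/2}$, so that $\nu_t^{1/2,0}=\nu_t$.

We call $\sigma$ {\it triangular} if there is a uniformly distributed measurable function $\rho\colon[0,1]\to[0,1]$ with
$$
\sigma(s,r)=\mathbf{1}_{\{\rho(r)<\rho(s)\}}\quad\text{for almost all }(s,r)\,.
$$
The basic example is $\sigma_0(s,r):=\mathbf{1}_{\{r<s\}}$. In that case $Z_t$ is the lower triangular part of $c_t$, a multiple of the quasinilpotent DT-operator of Dykema and Haagerup \cite{DH}. Our main result is:

\begin{theorem}\label{thm_main}
A variance profile $\sigma$ is triangular if and only if
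\begin{equation}\label{eq_main}
\nu_t^{\sigma,a}=\exp\left(\semi\boxplus D_t(\mu_a)\right)
\end{equation}
for all real $a\in\cD$ and all $t>0$. Moreover, for $a(s)=\frac12-s$ we have $\nu_t^{\sigma_0,a}=\nu_t$.
\end{theorem}

Theorem \ref{thm_AV} is thus the case of one particular linear drift. For $a=0$ and triangular $\sigma$, the operator $\log(b_tb_t^*)$ is exactly semicircular, and $\|b_t\|=e^{\sqrt t}$. Note also that the right-hand side of \eqref{eq_main} does not depend on how the values of $a$ are arranged along the diagonal, although $a$ does not commute with the noise.

The core of the proof is a moment formula. Let $G_\mu(w):=\int(w-x)^{-1}\,d\mu(x)$ denote the Cauchy transform, and abbreviate $G_a:=G_{\mu_a}$.

\begin{theorem}\label{thm_moments}
Let $\sigma$ be triangular, $a\in\cD$ real and $R>\|a\|$. Then, for $n\in\mathbb{N}$ and $t>0$,
$$
\tau\big((b_tb_t^*)^n\big)=\frac{1}{2\pi i\,n}\oint_{|w|=R}e^{n(tw+G_a(w))}\,dw\,.
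$$
\end{theorem}

Boundedness of the drift can be relaxed. Every probability measure on $\mathbb{R}$ is the distribution of its quantile function, which is locally bounded on $(0,1)$. Hence the next statement covers all of them.

\begin{corollary}\label{cor_main}
Let $a\colon(0,1)\to\mathbb{R}$ be measurable and locally bounded. Let $b^{(n)}$ solve \eqref{eq_sde} with profile $\sigma_0$ and drift $a\mathbf{1}_{[1/n,1-1/n]}$. Then, for every $t>0$, $b_t^{(n)}$ converges in measure to an operator $b_t$ affiliated with $\cA$, and $b_tb_t^*$ has distribution $\exp(\semi\boxplus D_t(\mu_a))$.
\end{corollary}

Our last result carries Theorem \ref{thm_AV} over to the unit circle. Let $(u_t)_{t\geq0}$ be the free unitary Brownian motion \cite{Biane1997a} and $\vartheta_t$ the distribution of $\arg u_t\in(-\pi,\pi]$. Let $\Lambda_t$ be the symmetric, compactly supported, freely infinitely divisible distribution with $R$-transform
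$$
R_{\Lambda_t}(\zeta)=\sum_{j=1}^\infty\frac{2\zeta}{(2\pi j/t)^2-\zeta^2}=\frac1\zeta-\frac t2\cot\frac{t\zeta}{2}\,.
$$
Its free L\'evy measure is $\sum_{j\in\mathbb{Z}\setminus\{0\}}\delta_{t/(2\pi j)}$. Up to scaling, $\Lambda_t$ is the distribution of the L\'evy area of the free Brownian bridge, which was computed by Ortmann \cite{Ortmann}.

\begin{theorem}\label{thm_unitary}
For $0<t\leq4$ we have $\vartheta_t\boxplus\Lambda_t=\semi$. For $t>4$, no probability measure $\lambda$ on $\mathbb{R}$ satisfies $\lambda\boxplus\Lambda_t=\semi$.
\end{theorem}

So the uniform summand of Theorem \ref{thm_AV} turns into a L\'evy area on the other side of the equation. The identity breaks down at the time at which the spectrum of $u_t$ fills the circle. It also gives explicit examples for the failure of Cram\'er's theorem in free probability, a phenomenon discovered in \cite{BV95}.

Let us indicate what is owed to earlier work. The identity \eqref{eq_main} for $\sigma_0$ has a known counterpart for matrices. By Bougerol and Jeulin \cite{BJ}, the logarithmic singular values of driftless Brownian motion on the complex lower triangular group evolve, up to scaling, like the eigenvalues of Hermitian Brownian motion; see also Theorem 1.4 in \cite{CC}. A drift can be added by Girsanov's theorem and the formulas for spherical functions that also underlie \cite{AuerVoit}. This suggested \eqref{eq_main}. To our knowledge, the free statement, its converse and Theorem \ref{thm_unitary} are new.

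Our proof uses no random matrices. Following Driver, Hall and Kemp \cite{DHK}, we derive a Hamilton--Jacobi equation for a logarithmic determinant, here with a variable in $\cD$. For triangular $\sigma$, its characteristics admit a Lax pair, and their boundary conditions lead to a scalar factorization problem. This way of solving a mixed initial--final value problem is borrowed from the weak noise theory of Krajenbrink and Le Doussal \cite{KLD}, whose formula (27) has the same shape as \eqref{eq_wiener_hopf} below.

All proofs are given in the next section. The main step is the factorization in Lemma \ref{lem_factorization}, which is proved last.

\section{Proof of the results}

Let $E\colon\cA\to\cD$ be the trace preserving conditional expectation. For a variance profile $\sigma$ and $f\in\cD$ we put
$$
\eta(f)(s):=\int_0^1\sigma(s,r)f(r)\,dr\,,\qquad\eta^*(f)(r):=\int_0^1\sigma(s,r)f(s)\,ds\,,
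$$
so that $\tau(f\,\eta^*(f'))=\tau(f'\,\eta(f))$. We work with $k_t:=b_t^*b_t$, which also has distribution $\nu_t^{\sigma,a}$. Contours are positively oriented, and $[w^j]$ extracts the coefficient of $w^j$.

We need three facts from free stochastic calculus, see \cite{BS} Sections 3--4 and \cite{Nikitopoulos}. First, integration of adapted biprocesses against $dc$ is an $L^2$-isometry. Second, for norm continuous adapted biprocesses $U$ that are finite sums of elementary tensors,
\begin{equation}\label{eq_BG}
\Big\|\int_0^tU_\theta\sharp dc_\theta\Big\|\leq4\Big(\int_0^t\|U_\theta\|^2_{\cA\bar\otimes\cA^{\mathrm{op}}}\,d\theta\Big)^{1/2}\,.
\end{equation}
Third, such integrals obey It\^o's product rule with $dc\,\xi\,dc^*=dc^*\xi\,dc=\tau(\xi)\,dt$ and $dc\,\xi\,dc=dc^*\xi\,dc^*=0$.

\begin{lemma}\label{lem_existence}
There is a unique norm continuous adapted process $b$ in $\cA$ with
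$$
b_t=1+\int_0^t\big((b_\theta\otimes1)\sqrt\sigma\big)\sharp dc_\theta+\frac12\int_0^tb_\theta a\,d\theta\,.
$$
Let $\kappa_n$ be the average of $\sqrt\sigma$ over the dyadic squares of side $2^{-n}$. Locally uniformly in $t$, the solutions $b^{[n]}$ for the profiles $\kappa_n^2$ are bounded in norm independently of $n$ and converge to $b$ in $L^2$.
\end{lemma}

\begin{proof}
We work on a bounded time interval; the constant $C$ does not depend on $n$. Each $\kappa_n$ is a finite sum of elementary tensors with $\|\kappa_n\|_\infty^2\leq\|\sigma\|_\infty$. Hence \eqref{eq_BG} and Picard iteration produce $b^{[n]}$. By \eqref{eq_BG} and Gronwall's lemma, $\|b_t^{[n]}\|\leq C$ and $\|b_t^{[n]}-b_{t'}^{[n]}\|\leq C|t-t'|^{1/2}$. The isometry gives
$$
\|b_t^{[n]}-b_t^{[n']}\|_2^2\leq C\|\kappa_n-\kappa_{n'}\|_2^2+C\int_0^t\|b_\theta^{[n]}-b_\theta^{[n']}\|_2^2\,d\theta\,.
$$
Since $\kappa_n\to\sqrt\sigma$ in $L^2$, the processes $b^{[n]}$ converge in $L^2$ to a solution $b$. Closed norm balls of $\cA$ are closed in $L^2$, so $b$ inherits both norm bounds. Uniqueness follows from the isometry and Gronwall's lemma.
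\end{proof}

The additive side of \eqref{eq_main} is described by a form of Lagrange inversion.

\begin{lemma}\label{lem_additive}
Let $a\in\cD$ be real, $R>\|a\|$ and $t>0$. For every entire function $f$,
$$
\int_{\mathbb{R}}f'\,d\left(\semi\boxplus D_t(\mu_a)\right)=\frac1{2\pi i}\oint_{|w|=R}f\big(tw+G_a(w)\big)\,dw\,.
$$
\end{lemma}

\begin{proof}
Call the convolution $\lambda$. We may take $R$ large. Put $\xi(w):=tw+G_a(w)$ and $\zeta:=G_a(w)/t$. Then $G_{D_t(\mu_a)}(tw)=\zeta$. Since the $R$-transform of $\semi$ is $t\zeta$, we get $G_\lambda(\xi(w))=\zeta=\xi(w)/t-w$. The curve $\xi(\{|w|=R\})$ winds once around the support of $\lambda$. Therefore
$$
2\pi i\int f'\,d\lambda=\oint f'(\xi)\Big(\frac\xi t-w\Big)\,d\xi=-\oint w\,df(\xi(w))=\oint f(\xi(w))\,dw\,.\qedhere
$$
\end{proof}

On the multiplicative side, the moments of $k_t$ do not in general satisfy a closed system of equations. We therefore insert a function $z\in\cD$ between the factors. Fix $t>0$ and a constant $C\geq1$ that bounds the norms of $k_\theta$ and of its approximations from Lemma \ref{lem_existence} for $\theta\in[0,t]$. For complex-valued $z\in\cD$ with $\|z\|<1/(2C)$ define
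$$
\Phi_\theta(z):=\sum_{n=1}^\infty\frac1n\tau\big((zk_\theta)^n\big)\,,\qquad M_\theta(z):=E\big[k_\theta(1-zk_\theta)^{-1}\big]\,.
$$
Both are holomorphic in $z$, and $\|M_\theta(z)\|\leq2C$. A prime denotes the derivative in $z$.

\begin{lemma}\label{lem_HJ}
For every variance profile, $\Phi$ and $M$ are continuously differentiable in $(\theta,z)$. With $m:=M_\theta(z)$ and $F_\theta(z):=az+z^2\eta^*(m)+\eta(z+z^2m)$ we have
\begin{align}
\partial_\theta\Phi_\theta(z)&=\tau\big(azm+(z+z^2m)\,\eta^*(m)\big)\,,\label{eq_HJ}\\
\partial_\theta M_\theta(z)&=am+(1+2zm)\,\eta^*(m)+M_\theta'(z)F_\theta(z)\,.\label{eq_HJ_gradient}
\end{align}
\end{lemma}

\begin{proof}
First let $\sqrt\sigma=\sum_{i,j}\kappa_{ij}\,p_i\otimes p_j$, where the $p_i$ are the indicator functions of the dyadic intervals of a fixed length. Then $dZ=\sum\kappa_{ij}\,p_i\,dc\,p_j$, and the product rule gives
$$
dZ^*\xi\,dZ=\eta^*(E\xi)\,d\theta\,,\qquad dZ\,\xi\,dZ^*=\eta(E\xi)\,d\theta\,,\qquad dZ\,\xi\,dZ=dZ^*\xi\,dZ^*=0\,.
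$$
Hence
$$
dk=dZ^*k+k\,dZ+\big(\tfrac12(ak+ka)+\eta^*(Ek)\big)\,d\theta\,.
$$
We apply the product rule to each $(zk)^n$, take traces and sum over $n$. With $N:=(1-zk)^{-1}z$, this yields
$$
d\Phi=\tau(N\,dk)+\tfrac12\tau(N\,dk\,N\,dk)=\tau\Big(\tfrac12N(ak+ka)+N\,\eta^*\big(E[k+kNk]\big)\Big)\,d\theta\,.
$$
Here the stochastic integrals have trace zero, and the two mixed terms in $\tau(N\,dk\,N\,dk)$ agree by traciality. The operator $\hat k:=k(1-zk)^{-1}$ satisfies
$$
\hat k=k+kNk\,,\qquad Nk=z\hat k\,,\qquad kN=\hat kz\,,\qquad N=z+z\hat kz\,,\qquad E\hat k=m\,.
$$
This proves \eqref{eq_HJ} for step profiles. By Lemma \ref{lem_existence} and dominated convergence, the time-integrated form of \eqref{eq_HJ} passes to a general profile.

We now differentiate this integrated equation in a direction $f\in\cD$. We have $\Phi_\theta'(z)f=\tau(fm)$ and $M_\theta'(z)f=E[\hat kf\hat k]$. The derivative of the right-hand side of \eqref{eq_HJ} is
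$$
\tau\Big(f\big(am+(1+2zm)\eta^*(m)\big)\Big)+\tau\big(F_\theta(z)\,M_\theta'(z)f\big)\,.
$$
The last term equals $\tau(F_\theta(z)\hat kf\hat k)=\tau(f\,M'_\theta(z)F_\theta(z))$. As $f$ is arbitrary, \eqref{eq_HJ_gradient} holds in integrated form. The right-hand sides of both equations are norm continuous in $(\theta,z)$, which completes the proof.
\end{proof}

We now deduce Theorem \ref{thm_main} and Corollary \ref{cor_main} from Theorem \ref{thm_moments}.

\begin{proof}[Proof of Theorem \ref{thm_main}]
Let $\sigma$ be triangular. By Theorem \ref{thm_moments} and Lemma \ref{lem_additive} with $f(x)=e^{nx}/n$, the two sides of \eqref{eq_main} have the same moments. Both are compactly supported, so they coincide.

Next we treat the linear drift. Suppose that $\sigma(s,r)+\sigma(r,s)=1$ almost everywhere and that $a+\eta(1)=\frac12$. Take a constant $z=\eps$ in \eqref{eq_HJ} and put $\psi:=\eps\tau(m)=\sum_{n\geq1}\eps^n\tau(k_\theta^n)$. Since $\tau(m\,\eta^*(m))=\frac12\tau(m)^2$, we obtain $\partial_\theta\Phi_\theta(\eps)=\frac12(\psi+\psi^2)$. This means
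$$
\frac{d}{d\theta}\tau(k_\theta^n)=\frac n2\Big(\tau(k_\theta^n)+\sum_{j=1}^{n-1}\tau(k_\theta^j)\tau(k_\theta^{n-j})\Big)\,,\qquad\tau(k_0^n)=1\,,
$$
which determines all moments. Both suppositions hold for $\sigma\equiv\frac12$, $a=0$, and also for $\sigma=\sigma_0$, $a(s)=\frac12-s$. So the second pair gives $\nu_t$ as well.

Conversely, assume that \eqref{eq_main} holds for all $a$ and $t$. At $z=0$, equation \eqref{eq_HJ_gradient} reads $\partial_\theta Ek_\theta=(a+\eta^*)Ek_\theta$, where $a$ acts by multiplication. Comparing first moments with the help of Lemma \ref{lem_additive}, we find
$$
\tau\big(e^{t(a+\eta^*)}1\big)=\frac1{2\pi i}\oint_{|w|=R}e^{tw}e^{G_a(w)}\,dw\,.
$$
Thus $\tau((a+\eta^*)^j1)=[w^{-j-1}]e^{G_a(w)}$ for all $j$. For $j=2$ and $j=3$ this says
\begin{align*}
\tau\big((a+\eta^*)^21\big)&=\tau(a^2)+\tau(a)+\tfrac16\,,\\
\tau\big((a+\eta^*)^31\big)&=\tau(a^3)+\tau(a^2)+\tfrac12\tau(a)^2+\tfrac12\tau(a)+\tfrac1{24}\,.
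\end{align*}
Since $a$ is arbitrary, we may compare the parts that are homogeneous in $a$. Put $\rho:=\eta(1)$. The parts of degree one and zero in the first line give
$$
\eta^*(1)=1-\rho\,,\qquad\tau(\rho(1-\rho))=\tfrac16\,.
$$
The part of degree two in the second line is
$$
\tau\big(a^2(\eta(1)+\eta^*(1))\big)+\tau(a\,\eta^*(a))=\tau(a^2)+\tfrac12\tau(a)^2\,.
$$
So $\tau(a\,\eta^*(a))=\frac12\tau(a)^2$ for all real $a$, and polarization yields $\sigma(s,r)+\sigma(r,s)=1$ almost everywhere. In particular, $0\leq\sigma\leq1$, $\tau(\rho)=\frac12$ and $\tau(\rho^2)=\frac13$.

The remaining step is a continuous form of the classical fact that a tournament without cyclic triples is transitive. Let $\rho^\uparrow$ be the non-decreasing rearrangement of $\rho$. By the Cauchy--Schwarz inequality,
\begin{align*}
\frac16=\tau(\rho^2)-\tau(\rho(1-\rho))&=\iint\sigma(s,r)\big(\rho(s)-\rho(r)\big)\,ds\,dr\leq\iint\big(\rho(s)-\rho(r)\big)_+\,ds\,dr\\
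&=\int_0^1\Big(\rho^\uparrow(x)-\frac12\Big)(2x-1)\,dx\leq\sqrt{\frac1{12}}\sqrt{\frac13}=\frac16\,.
\end{align*}
Equality in the second inequality forces $\rho^\uparrow(x)=x$, so $\rho$ is uniformly distributed. Then $\rho(s)\neq\rho(r)$ almost everywhere, and equality in the first one forces $\sigma(s,r)=\mathbf{1}_{\{\rho(r)<\rho(s)\}}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_main}]
Let $b$ solve \eqref{eq_sde} with profile $\sigma_0$ and a bounded drift $\tilde a$, and put $q_x:=\mathbf{1}_{[0,x]}$. The form of $\sigma_0$ gives $dZ\,(1-q_x)=(1-q_x)\,dZ\,(1-q_x)$. So $\beta:=q_xb(1-q_x)$ solves
$$
d\beta=\beta\,dZ\,(1-q_x)+\tfrac12\beta\tilde a\,dt\,,\qquad\beta_0=0\,,
$$
and it vanishes by the isometry and Gronwall's lemma. For $p=q_{x'}-q_x$ with $x<x'$, it follows that $pb=pbq_{x'}$, and hence
$$
d(pbp)=(pbp)\,dZ\,p+\tfrac12(pbp)\,\tilde ap\,dt\,.
$$
By uniqueness, $pbp$ depends on the drift only through $\tilde ap$.

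With $p_n:=\mathbf{1}_{[1/n,1-1/n]}$, we conclude that $p_n(b_t^{(n')}-b_t^{(n)})p_n=0$ for $n'\geq n\geq3$. The support projection of $b_t^{(n')}-b_t^{(n)}$ therefore has trace at most $2\tau(1-p_n)=4/n$. So the sequence is Cauchy in measure. The affiliated operators form a complete topological $*$-algebra for convergence in measure \cite{Nelson}. Hence $b_t^{(n)}\to b_t$ and $b_t^{(n)}b_t^{(n)*}\to b_tb_t^*$ in measure, and the distributions of the latter converge weakly. Finally, $\mu_{ap_n}\to\mu_a$ weakly and $\boxplus$ is weakly continuous \cite{BV93}, so \eqref{eq_main} passes to the limit.
\end{proof}

\begin{remark}
For triangular $\sigma$ and real $a\in\cD$, Theorem \ref{thm_main} and Lemma \ref{lem_additive} give all complex and all logarithmic moments. For $\alpha\in\mathbb{C}\setminus\{0\}$ and $n\in\mathbb{N}_0$,
\begin{align*}
\int x^\alpha\,d\nu_t^{\sigma,a}(x)&=\frac1\alpha\sum_{j=0}^\infty\frac{(\alpha t)^j}{j!}\,[w^{-1-j}]e^{\alpha G_a(w)}\,,\\
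\int\log^n(x)\,d\nu_t^{\sigma,a}(x)&=\frac1{n+1}\sum_{j=\lceil n/2\rceil}^n\binom{n+1}{j}t^j\,[w^{-1-j}]G_a(w)^{n+1-j}\,.
\end{align*}
If $\mu_a=\operatorname{Unif}_{[-1,0]}$, then $G_a(w)=\log(1+1/w)$. The two coefficients become $\binom{\alpha}{1+j}$ and $\frac{(n+1-j)!}{(1+j)!}s(1+j,n+1-j)$, where $s(\cdot,\cdot)$ are the signed Stirling numbers of the first kind. These are Corollary 1.3 (after scaling by $e^{t/2}$) and Theorem 1.2 of \cite{Auer}.
\end{remark}

Before turning to Theorem \ref{thm_moments}, we settle the unitary case. We use the following results of Biane, see \cite{Biane1997a} Lemma 1 and \cite{Biane1997} Proposition 10. For $n\in\mathbb{N}$,
\begin{equation}\label{eq_unitary_moments}
\tau(u_t^n)=e^{-nt/2}\frac1n\sum_{j=0}^{n-1}\binom{n}{1+j}\frac{(-nt)^j}{j!}\,.
\end{equation}
Further, $\vartheta_t$ is absolutely continuous for $t>0$, and for $t<4$ its support is a compact subset of $(-\pi,\pi)$.

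\begin{proof}[Proof of Theorem \ref{thm_unitary}]
Put $K(v):=v+\frac t2\cot\frac v2$. Evaluating the residue at $w=\frac12$ shows that \eqref{eq_unitary_moments} is equivalent to
$$
\tau(u_t^n)=\frac1{2\pi i\,n}\oint e^{-ntw}\Big(\frac{w+1/2}{w-1/2}\Big)^n\,dw\,,
$$
with a large contour. We substitute $w=\frac1{2i}\cot\frac v2$, where $v$ runs through a small circle around $0$. This reverses the orientation. The integrand becomes $e^{inK(v)}$, and $dw=\frac it(dv-dK(v))$. Since $e^{inK}dK$ is exact, we obtain
\begin{equation}\label{eq_unitary_contour}
\int f'\,d\vartheta_t=\frac1{2\pi i\,t}\oint f(K(v))\,dv
\end{equation}
for $f(x)=e^{inx}$, $n\in\mathbb{N}$. For constant $f$, both sides vanish.

Let $t<4$ and write $t=2(1-\cos v_0)$ with $v_0\in(0,\pi)$. We move the contour to the boundary of the rectangle $|\operatorname{Re}v|\leq v_0$, $|\operatorname{Im}v|\leq y_0$, in which $0$ is the only pole of $K$. We have
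$$
\operatorname{Re}K(x+iy)=x+\frac t2\,\frac{\sin x}{\cosh y-\cos x}\,.
$$
On the vertical sides, $|\operatorname{Re}K|\leq v_0+\sin v_0<\pi$. On the horizontal sides, $|\operatorname{Re}K|<\pi$ if $y_0$ is large. So the image of the contour and the support of $\vartheta_t$ are compact subsets of the strip $|\operatorname{Re}\xi|<\pi$. The map $\xi\mapsto e^{i\xi}$ sends this strip biholomorphically onto $\mathbb{C}\setminus(-\infty,0]$. By Runge's theorem, every holomorphic function on the strip is a locally uniform limit of polynomials in $e^{i\xi}$. Thus \eqref{eq_unitary_contour} holds for $f(x)=x^{j+1}$, that is,
$$
\int x^j\,d\vartheta_t(x)=\frac1{j+1}[\zeta^{-1}]K(t\zeta)^{j+1}\,,\qquad j\in\mathbb{N}_0\,.
$$
By Lagrange inversion, the same formula holds with $\zeta^{-1}+R_{\vartheta_t}(\zeta)$ in place of $K(t\zeta)$. These equations determine the coefficients of a series $\zeta^{-1}+O(1)$ recursively. Hence
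$$
R_{\vartheta_t}(\zeta)=K(t\zeta)-\zeta^{-1}=t\zeta-R_{\Lambda_t}(\zeta)\,,
$$
which is the claim for $t<4$.

As $t\uparrow4$, the distribution of $u_t$ converges weakly to that of $u_4$ by \eqref{eq_unitary_moments}, and the limit has no atom at $-1$. So the moments and the free cumulants of $\vartheta_t$ converge to those of $\vartheta_4$. This gives the claim for $t=4$.

Now let $t>4$ and suppose that $\lambda\boxplus\Lambda_t=\semi$. Realize $\lambda$ and $\Lambda_t$ by free self-adjoint operators. The second operator and the sum are bounded, so $\lambda$ has compact support. Near $+\infty$, the function $G_\lambda$ is the inverse of $\zeta\mapsto K(t\zeta)$. On $(0,2\pi)$ we have
$$
K'(v)=1-\frac{t}{4\sin^2(v/2)}<0\,,
$$
and $K$ maps this interval onto $\mathbb{R}$. So the inverse is real analytic on all of $\mathbb{R}$. Consequently $G_\lambda$ extends holomorphically to a disc around $\max\operatorname{supp}\lambda$, with real values on the real axis. By Stieltjes inversion, $\lambda$ has no mass near this point, a contradiction.
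\end{proof}

It remains to prove Theorem \ref{thm_moments}. For small $\eps\in\mathbb{C}$ put $\psi_t(\eps):=\sum_{n\geq1}\eps^n\tau(k_t^n)$. The theorem is a consequence of the following lemma, whose proof we give afterwards.

\begin{lemma}\label{lem_factorization}
Let $\sigma$ be triangular, $a\in\cD$ real, $t>0$ and $R>\|a\|$. For all sufficiently small $\eps\in\mathbb{C}$ there are an entire function $Q$ and a function $\Delta$, holomorphic on $\{|w|>\|a\|\}\cup\{\infty\}$, such that
$$
\Delta(w)Q(w)=1-\eps e^{tw+G_a(w)}\,,\qquad\Delta(w)=1-\frac{\psi_t(\eps)}{w}+O(w^{-2})\quad(w\to\infty)\,.
$$
Moreover, $\sup_{|w|\leq R}|Q(w)-1|\to0$ as $\eps\to0$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm_moments}]
For small $\eps$ we have $|Q-1|\leq\frac14$ on $\{|w|\leq R\}$ and $|\eps e^{tw+G_a(w)}|\leq\frac14$ on $\{|w|=R\}$. Then $|\Delta-1|\leq\frac23$ on this circle and, by the maximum principle, also outside of it. So the principal logarithm $\log Q$ is holomorphic on the closed disc, and $\log\Delta$ is holomorphic on its exterior, with $\log\Delta(w)=-\psi_t(\eps)/w+O(w^{-2})$. On the circle, their sum is $\log(1-\eps e^{tw+G_a(w)})$. Integration gives
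\begin{equation}\label{eq_wiener_hopf}
\psi_t(\eps)=-\frac1{2\pi i}\oint_{|w|=R}\log\big(1-\eps e^{tw+G_a(w)}\big)\,dw\,.
\end{equation}
The theorem follows by comparing the coefficients of $\eps^n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_factorization}]
We begin with the characteristics of \eqref{eq_HJ}. Consider the differential equation
$$
\dot z(\theta)=-F_\theta(z(\theta))\,,\qquad z(t)=\eps\,,
$$
in the Banach space $\cD$. On the ball $\|z\|<1/(2C)$, the field $F$ is continuous in $\theta$ and locally Lipschitz in $z$. There $\|zM_\theta(z)\|\leq1$, and hence $\|F_\theta(z)\|\leq(\|a\|+3)\|z\|$. For small $\eps$, the solution therefore exists on $[0,t]$ and stays in the ball. Put
$$
m(\theta):=M_\theta(z(\theta))\,,\qquad\ell:=zm\,,\qquad y:=z(1+\ell)\,.
$$
By \eqref{eq_HJ_gradient} and the chain rule,
$$
\dot z=-az-z^2\eta^*(m)-\eta(y)\,,\qquad\dot m=am+(1+2\ell)\,\eta^*(m)\,.
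$$
From these two equations we get
$$
\dot\ell=y\,\eta^*(m)-m\,\eta(y)\,,\qquad\dot y=-ay-(1+2\ell)\,\eta(y)\,.
$$
At the two ends of the time interval, we know from $k_0=1$ and $z(t)=\eps$ that
\begin{equation}\label{eq_boundary}
m(0)=\frac1{1-z(0)}=1+\ell(0)\,,\qquad\tau(\ell(t))=\psi_t(\eps)\,.
\end{equation}

Next we use triangularity to obtain a Lax pair. Let $\Pi\colon\cD\to L^\infty[0,1]$ be the conditional expectation given $\rho$, defined by $\int_0^x\Pi f=\int_{\{\rho<x\}}f$ for $x\in[0,1]$. It is a contraction with $\Pi((\phi\circ\rho)f)=\phi\,\Pi f$. For $\sigma_0$ it is the identity. We apply it to matrices entry by entry. With
$$
A(\theta,x):=\int_x^1\Pi m(\theta)\,,\qquad B(\theta,x):=\int_0^x\Pi y(\theta)\,,
$$
we have $\eta^*(m)=A(\theta,\rho)$ and $\eta(y)=B(\theta,\rho)$. For $|w|>\|a\|$ define
$$
P:=\begin{pmatrix}1+\ell&-m\\y&-\ell\end{pmatrix}=\begin{pmatrix}1\\z\end{pmatrix}\begin{pmatrix}1+\ell&-m\end{pmatrix},\qquad
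U:=-\Pi\Big(\frac{P}{w-a}\Big)\,,\qquad
V:=\begin{pmatrix}w&A\\-B&0\end{pmatrix}.
$$
Thus $U$ and $V$ are functions of $(\theta,x)\in[0,t]\times[0,1]$. Let $J:=\operatorname{diag}(1,0)$. The equations for $\dot m$, $\dot\ell$ and $\dot y$ say precisely that
$$
\dot P=\left[\begin{pmatrix}a&\eta^*(m)\\-\eta(y)&0\end{pmatrix},P\right]=[V(\theta,\rho),P]-(w-a)[J,P]\,.
$$
We divide by $-(w-a)$ and apply $\Pi$. Since
$$
\Pi[J,P]=\begin{pmatrix}0&-\Pi m\\-\Pi y&0\end{pmatrix}=\partial_xV\,,
$$
we arrive at the zero curvature equation
\begin{equation}\label{eq_zero_curvature}
\partial_\theta U=[V,U]+\partial_xV\,,
\end{equation}
valid for every $\theta$ and almost every $x$.

We now integrate \eqref{eq_zero_curvature} over the rectangle. Let $X(\theta,x)$ be the absolutely continuous solution of $\partial_xX=UX$, $X(\theta,0)=I$. It is the sum of the series of iterated integrals of $U$. Hence it is holomorphic in $w$, including at $\infty$, and continuously differentiable in $\theta$, with $\partial_x\partial_\theta X=(\partial_\theta U)X+U\partial_\theta X$. By \eqref{eq_zero_curvature}, the function
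$$
W:=\partial_\theta X-VX+XV(\theta,0)
$$
satisfies $\partial_xW=UW$. It vanishes at $x=0$, so $W=0$. For $X_\theta:=X(\theta,1)$ this means
$$
\partial_\theta X_\theta=V(\theta,1)X_\theta-X_\theta V(\theta,0)\,.
$$
For $j\in\{0,1\}$, let $Y_j$ be the value at time $t$ of the solution of $\dot Y=V(\theta,j)Y$, $Y(0)=I$. Then
\begin{equation}\label{eq_holonomy}
X_tY_0=Y_1X_0\,.
\end{equation}

Each of the four matrices in \eqref{eq_holonomy} has a special form. Since $B(\theta,0)=0$ and $A(\theta,1)=0$,
$$
Y_0=\begin{pmatrix}e^{tw}&\gamma(w)\\0&1\end{pmatrix},\qquad Y_1=\begin{pmatrix}e^{tw}&0\\ *&1\end{pmatrix},\qquad\gamma(w):=\int_0^te^{(t-\theta)w}\tau(m(\theta))\,d\theta\,.
$$
At time $t$, the row vector $(-\eps,1)$ annihilates $P$ from the left. At time $0$, the column vector $(1,1)^{\mathsf T}$ annihilates $P$ from the right, by \eqref{eq_boundary}. The same is then true for $U$, so that
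$$
(-\eps,1)X_t=(-\eps,1)\,,\qquad X_0(1,1)^{\mathsf T}=(1,1)^{\mathsf T}\,.
$$
Finally, $\operatorname{tr}P=1$ gives $\int_0^1\operatorname{tr}U\,dx=-G_a(w)$, and thus $\det X_t=e^{-G_a(w)}$.

Put $Q(w):=1-\eps(e^{tw}+\gamma(w))$. We use the left-hand side of \eqref{eq_holonomy} for the first column and the second row of the following product, and the right-hand side for its upper right entry:
$$
\begin{pmatrix}1&0\\-\eps&1\end{pmatrix}X_tY_0\begin{pmatrix}1&1\\0&1\end{pmatrix}
=\begin{pmatrix}e^{tw}(X_t)_{11}&e^{tw}\\-\eps e^{tw}&Q(w)\end{pmatrix}.
$$
Taking determinants yields $e^{tw-G_a(w)}=e^{tw}(X_t)_{11}Q(w)+\eps e^{2tw}$. This is the asserted factorization with $\Delta:=e^{G_a}(X_t)_{11}$.

The function $Q$ is entire. Since $|\tau(m(\theta))|\leq2C$ for all small $\eps$, we have $Q-1=O(\eps)$ uniformly on $\{|w|\leq R\}$. As $w\to\infty$, the series for $X$ and \eqref{eq_boundary} give
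$$
(X_t)_{11}=1-\frac{\tau(1+\ell(t))}{w}+O(w^{-2})=1-\frac{1+\psi_t(\eps)}{w}+O(w^{-2})\,.
$$
Multiplying by $e^{G_a(w)}=1+w^{-1}+O(w^{-2})$ gives the expansion of $\Delta$.
\end{proof}

\end{document}
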